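# SUPERPOLYNOMIAL LOWER BOUNDS FOR MONOTONE DIRECT SEARCH WITH RANDOM DIRECTIONS ON FINITE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct search can be adapted to finite minimax problems either by smoothing the max function or by sampling a dense set of directions. We prove that the second approach can be superpolynomially slower, even on elementary problems and from random starting points. We consider monotone methods that poll, or search along a line, using fresh uniformly random directions. The stepsize rule is arbitrary and may use complete knowledge of the problem.

For $f(x)=\max_i|x_i|$ and a uniformly random starting point in $[-1,1]^n$, every such method needs $\exp(c\sqrt{n/\ln n})$ evaluations to reach the value $0.99$. One such method reaches $1/2$ in $\exp(C\sqrt{n\ln n})$ evaluations, whereas $O(n^2\ln n)$ evaluations suffice after smoothing. A lower bound $\exp(n^{1/3-o(1)})$ holds for Chebyshev approximation problems with a unique solution and polynomially many nearly orthogonal unit rows. We also treat linearly constrained problems with a unique nondegenerate solution at which $r+1$ components and constraints are active, $1\le r<n$. From most points of a small level set, the best of these methods needs order $\Delta^{-r}$ evaluations to halve the distance $\Delta$ to the solution.

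*Key words:* derivative-free optimization, finite minimax problems, direct search, smoothing, lower complexity bounds.

*AMS subject classifications:* 90C56, 90C47, 90C60, 65K05

## 1. Introduction

Finite minimax problems arise in approximation and in worst-case design, often with functions whose derivatives are unavailable. Direct search methods are popular in this setting because they only compare function values. With finitely many search directions, however, they can stop at a nonstationary point where several components are tied.

Two remedies have been developed. Liuzzi, Lucidi and Sciandrone [14] replace the max function by its exponential smoothing and tie the smoothing parameter to the stepsize. Polynomial complexity bounds for smoothing direct search were later obtained in [7]. The other remedy keeps the original objective and uses an asymptotically dense set of directions [1, 2, 6, 19]. Under suitable assumptions it also yields stationary limit points, and it needs no access to the components. The experiments in [14] favor smoothing over unsmoothed search with finitely many directions. They leave open whether smoothing is still needed once the directions are rich enough.

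It is easy to slow down random directions with a specially chosen starting point. At $(1,\dots,1)$, a random direction decreases $\max_i|x_i|$ with probability $2^{-n}$. This says little about an actual run. At almost every point half of all directions are descent directions, and a good stepsize rule might keep the iterates away from corners.

To our knowledge, the best earlier lower bound for isotropic sampling with arbitrary stepsize rules and generic starting points is linear in $n$ for each halving of the distance to the solution [11]. Stagnation on ridges has been studied for particular evolution strategies [4, 8]. Huang and Zhang [10] prove nonconvergence of probabilistic direct search for certain parameters of the usual stepsize update.

In this paper we show that no stepsize rule avoids the difficulty. We prove the following for the monotone methods with uniformly random directions defined in Section 2.

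- On $\max_i|x_i|$, from a uniformly random point of $[-1,1]^n$, the best method needs $\exp(n^{1/2+o(1)})$ evaluations to reach any fixed value between $1/2$ and $0.99$ (Theorem 4.7).
- On Chebyshev approximation problems with a unique solution and polynomially many nearly orthogonal unit rows, at least $\exp(n^{1/3-o(1)})$ evaluations are needed to get one percent closer to the solution from a random starting point (Theorem 4.3).
- Suppose that the problem, convex or not, has a unique nondegenerate solution with $r+1$ active components and constraints, $1\le r<n$. From most points of a small level set, halving the distance $\Delta$ to the solution costs $\Theta(\Delta^{-r})$ evaluations (Theorem 5.2).

These results concern a class of methods. They do not cover deterministic direction sequences, rounding to a mesh, projections, adapted sampling distributions, model-based steps or nonmonotone acceptance. Polynomial methods outside the class are known [5, 7, 16].

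Section 2 defines the problem and the methods. Section 3 gives a general condition under which their trajectories are short. We apply it to Chebyshev problems in Section 4 and to nondegenerate problems in Section 5. Section 6 contains the comparison with smoothing.

## 2. Problem definition and direct search methods

We consider the problem

$$\min\ f(x)=\max_{1\le i\le q}f_i(x)\qquad\text{s.t.}\quad x\in\mathcal F=\{x\in R^n: Ax\le b\}. \tag{1}$$

We set $f=+\infty$ outside $\mathcal F$, so that infeasible trial points are rejected, and we denote the optimal value by $f^*$.

**Assumption 1.** *We have $n\ge3$, the functions $f_i$ are twice continuously differentiable, and $f$ has bounded level sets.*

The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in Section 5.

In the following scheme each trial point has a *level*, and the point is *successful* if its value is strictly below that level.

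**Algorithm DS**

**Data.** $x_0\in\mathcal F$.

**Step 0.** Set $k=0$.

**Step 1.** *(Parameters)* Choose one of three types of iteration, together with all its parameters and options.

- *Poll:* a number $m\le n$, a stepsize $\alpha>0$ and a level $\ell\le f(x_k)$.
- *Expansion:* a set of positive stepsizes, any two of which differ by a factor of at least 2, and a level $\ell(\alpha)\le f(x_k)$ for each of them. Here $m=1$.
- *Exact line search:* this is allowed when $f$ is convex. Here $m=1$.

**Step 2.** *(Directions)* Draw fresh unit vectors $d^1,\dots,d^m$. They are either independent and uniformly distributed, or the first $m$ columns of a Haar distributed orthogonal matrix.

**Step 3.** *(New point)*

- *Poll:* the trial points are $x_k+\alpha d^1,\dots,x_k+\alpha d^m$. Optionally, each is followed by its opposite $x_k-\alpha d^j$. Select the first successful point, or the best one.
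- *Expansion:* among the points $x_k\pm\alpha d^1$, select a successful one with the largest $\alpha$.
- *Exact line search:* select a minimizer of $f$ on the line $x_k+Rd^1$, if it is better than $x_k$.

Ties are broken in a fixed order. Let $x_{k+1}$ be the selected point, or $x_k$ if there is none. Set $s_k=x_{k+1}-x_k$ and $k=k+1$, and go to Step 1.

The choices at Step 1 may be any measurable functions of the past, of auxiliary random variables and of the problem data, including the solution. They only have to be made before the directions are drawn. We write $E_k$ for expectation conditional on everything that precedes Step 2 of iteration $k$. Each iteration costs at least one evaluation, so our lower bounds on iterations are also lower bounds on evaluations.

With uniform directions, the scheme contains opportunistic probabilistic direct search [9], the stochastic three points method [3], and polling along random orthonormal bases. On convex unconstrained problems it contains random pursuit [17] and the doubling line search of [6]. A Gaussian step is a random length times a uniform direction, so the isotropic $(1+1)$ evolution strategy is included as well.

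We use two standard properties of the directions at Step 2. First, for fixed vectors $v_j$ and $t\ge0$, concentration on the sphere and on the orthogonal group [18, Chapters 3 and 5] gives

$$P\Big(\sqrt n\,\Big|\sum_jv_j^Td^j\Big|>t\Big(\sum_j\|v_j\|^2\Big)^{1/2}\Big)\le2e^{-ct^2}. \tag{2}$$

Second, if a subset $\mathcal A$ of the sphere has probability $a$, then

$$P(d^i\in\mathcal A,\ d^j\in\mathcal A)\le a^2+\frac a{n-1},\qquad i\ne j. \tag{3}$$

For orthogonal directions, (3) holds because the operator that averages a function over equators has $L^2$ norm $1/(n-1)$ on functions of mean zero (see [13]).

## 3. A condition for short trajectories

Fix $\theta>0$. We call a successful trial point $x+\alpha d$ *shallow* if it decreases $f$ by at most $\theta\alpha$. The next proposition shows that a method cannot travel far when shallow points form a small part of the successful ones.

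**Proposition 3.1.** *Let $h=f(x_0)-f^*$, let $\theta,\eta,R>0$, and let $d$ be uniform on the unit sphere. Suppose that the following conditions hold at every $x$ with $f(x)\le f(x_0)$.*

*(a) For all $\alpha\in(0,R]$ and $\ell\le f(x)$,*
$$P\big(f(x)-\theta\alpha\le f(x+\alpha d)<\ell\big)\le\tfrac1{16}P\big(f(x+\alpha d)<\ell\big)+\eta .$$

*(b) $P\big(f(x+\alpha d)<f(x)\text{ for some }\alpha>R\big)\le\eta$.*

*Then every instance of Algorithm DS satisfies*
$$E\sum_{k<N}\min\{\|s_k\|,R\}\le C\Big(\frac h\theta+nNR\eta\Big). \tag{4}$$

**Proof.** Let $D_k=f(x_k)-f(x_{k+1})$. Since $\sum_kD_k\le h$, it suffices to prove that
$$E_k\min\{\|s_k\|,R\}\le C\big(E_kD_k/\theta+nR\eta\big). \tag{5}$$

*Poll.* Let $p$ be the success probability of one trial point. If $p\le16\eta$, the method moves with probability at most $32n\eta$, and (5) follows. So assume $p>16\eta$. By (b), this forces $\alpha\le R$.

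Let $\mathcal A$ be the set of directions that give a successful point with one of the permitted signs, and let $a\ge p$ be its probability. Let $\mathcal A'\subseteq\mathcal A$ consist of the directions that give no shallow point. By (a), the probability of $\mathcal A\setminus\mathcal A'$ is at most $2(p/16+\eta)\le a/4$.

Put $j=\lceil\min\{m,1/a\}/8\rceil$. Consider the event that exactly one of $d^1,\dots,d^j$ lies in $\mathcal A$, and that this direction lies in $\mathcal A'$. By (3), its probability is at least
$$j\Big(\frac{3a}4-(j-1)\Big(a^2+\frac a{n-1}\Big)\Big)\ge\frac38ja\ge\frac3{64}\min\{ma,1\}.$$
On this event $D_k>\theta\alpha$ under either selection rule. The method moves with probability at most $\min\{ma,1\}$, so (5) holds.

*Expansion.* Let $T=\min\{\|s_k\|,R\}$. Summing over the chosen stepsizes, we have
$$T\le\frac{D_k}\theta+\sum_{\alpha\le R}\alpha\,\mathbf 1\{x_k+\alpha d^1\text{ or }x_k-\alpha d^1\text{ is shallow}\}+R\,\mathbf 1\{\|s_k\|>R\}.$$
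The stepsizes in the sum add up to at most $2R$. Those for which $x_k+\alpha d^1$ is successful add up to at most $2T$. Hence (a) and (b) give
$$E_kT\le E_kD_k/\theta+\tfrac14E_kT+6R\eta,$$
which implies (5).

*Exact line search.* Compare it with the expansion along the same direction that uses all stepsizes $2^j$, $j\in Z$, and the level $f(x_k)$. By convexity, the exact step is at most twice as long, and its decrease is at least as large. So (5) follows from the previous case. □

Apart from rare events, then, the method lowers the objective by order $\theta$ for each unit of distance traveled. If the solution is much farther away than $h/\theta$, the method uses up the easily available decrease before getting there. Further progress requires a rare event.

## 4. Chebyshev problems in high dimension

In this section $\mathcal F=R^n$ and
$$f(x)=\max_{1\le i\le q}|c_i^Tx-y_i|, \tag{6}$$
which is a maximum of $2q$ affine functions.

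**Assumption 2.** *The dimension $n$ exceeds an absolute constant, $n\le q\le\exp(n^{1/6})$, $\|c_i\|=1$, and $|c_i^Tc_j|\le\kappa$ for $i\ne j$.*

The function $\|x\|_\infty$ has $q=n$ and $\kappa=0$. By (2), independent uniform rows have $\kappa\le C\sqrt{(\ln q)/n}$ with high probability.

We put $\beta=\sqrt{\ln q}$ and let $\nu$ be an integer with
$$C\ln q\le\nu\le\min\{\sqrt n,\ 1/(4\kappa)\}. \tag{7}$$
The constant in (7) is large enough that fixed powers of $q$ can be absorbed into bounds of the form $e^{-c\nu}$.

We first show that few components are nearly maximal at a random trial point, wherever the current iterate is.

**Proposition 4.1.** *Let Assumption 2 and (7) hold. Fix $\xi\in R^q$, let $z$ be uniform on the sphere of radius $\sqrt n$, and put $u_i=\xi_i+c_i^Tz$. With probability at least $1-e^{-c\nu}$:*

*(i) fewer than $\nu$ indices satisfy $|u_i|\ge\|u\|_\infty-2/\beta$;*

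*(ii) $\sum_{i\in T}|c_i^Tz|\le C\nu\beta$ whenever $|T|\le\nu$;*

*(iii) $\max_i|c_i^Tz|\le\sqrt\nu$.*

**Proof.** By (7), a signed sum of $j\le\nu$ distinct rows has squared norm at most $5j/4$. There are at most $(2q)^j$ such sums. Thus (ii) and (iii) follow from (2) and a union bound.

For (i), we first replace $z$ by a standard Gaussian vector $Z$ and the margin $2/\beta$ by $\delta=6/\beta$. Let $j\le\nu$ be an integer to be chosen. By the same union bound, except with probability $e^{-j}$,
$$\sum_{i\in T}|c_i^TZ|\le4j\beta\qquad\text{whenever }|T|=j. \tag{8}$$
Let $\mathcal E$ be the set of $Z$ for which (8) holds and at least $\nu$ of the $|u_i|$ are within $\delta$ of $M=\|u\|_\infty$.

For a set $T$ of size $j$ and signs $\epsilon\in\{\pm1\}^T$, let $\mathcal E_{T,\epsilon}$ be the part of $\mathcal E$ on which $\epsilon_iu_i\ge M-\delta$ for all $i\in T$. We translate this set by
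$$w_{T,\epsilon}=4\delta\sum_{i\in T}\epsilon_ic_i .$$
Since $j\kappa\le1/4$, the new residuals $u'$ satisfy $\epsilon_iu_i'\ge M+2\delta$ for $i\in T$, and $|u_i'|\le M+\delta$ for $i\notin T$. The translated point therefore determines $T$ and $\epsilon$, and so the translated sets are pairwise disjoint.

By (8), the translation multiplies the Gaussian density by at least $\exp(-16\delta\beta j-10\delta^2j)\ge e^{-C_1j}$, with $C_1$ absolute. Each point of $\mathcal E$ lies in at least $\binom\nu j$ of the sets $\mathcal E_{T,\epsilon}$. Hence
$$(\nu/j)^jP(\mathcal E)\le\sum_{T,\epsilon}P(\mathcal E_{T,\epsilon})\le e^{C_1j}.$$
The choice $j=\lfloor\nu e^{-C_1-1}\rfloor$ gives $P(\mathcal E)\le e^{-j}$. This proves the Gaussian version of (i), for every $\xi$.

Now write $z=\lambda Z$ with $\lambda=\sqrt n/\|Z\|$. Except with probability $e^{-cn}$, we have $\lambda\in[1/2,2]$. Replacing $\lambda$ by the nearest multiple $\lambda'$ of $1/n$ in this interval changes each $u_i$ by at most $2/\sqrt n\le1/(2\beta)$. So if (i) fails, its Gaussian version fails for $\xi/\lambda'$. A union bound over the at most $2n$ values of $\lambda'$ completes the proof. □

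The next result verifies condition (a). It is related to Nazarov's bound on the Gaussian surface area of a polytope [15]. Here the bound must be relative to the probability of the polytope, which may be very small.

**Proposition 4.2.** *Under Assumption 2 and (7), condition (a) of Proposition 3.1 holds for the function (6), for all $x$ and all $\alpha>0$, with*
$$\theta=\frac c{\nu\beta\sqrt n},\qquad\eta=e^{-c\nu}. \tag{9}$$

**Proof.** Put $\sigma=\alpha/\sqrt n$, $z=\sqrt n\,d$ and $t=\theta\sqrt n\le1/\beta$. Define
$$u_i=\frac{c_i^Tx-y_i}\sigma+c_i^Tz,\qquad F(z)=\|u\|_\infty-\frac\ell\sigma .$$
Success means $F<0$, and a shallow point has $-t\le F<0$. Let $\mathcal G$ be the event of Proposition 4.1. If $\ell/\sigma\le2/\beta$, success contradicts property (i), and the claim follows. So assume $\ell/\sigma>2/\beta$.

Let $\psi$ equal 1 on $(-\infty,1/\beta]$, vanish on $[2/\beta,\infty)$, and be affine in between. Consider the Lipschitz vector field $X$ and its tangential part $Y$:
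$$X(z)=\sum_i\operatorname{sign}(u_i)\,\psi(\ell/\sigma-|u_i|)\,c_i,\qquad Y=X-\frac{X^Tz}n\,z .$$
The divergence of $Y$ on the sphere is
$$\operatorname{div}Y=\operatorname{tr}\Big(\Big(I-\frac{zz^T}n\Big)\nabla X\Big)-\frac{n-1}n\,X^Tz .$$
Integration by parts against $g=\min\{1,\max\{0,-F/t\}\}$ gives
$$E\big[\mathbf 1\{-t\le F<0\}\,\nabla F^TY\big]=t\,E[g\operatorname{div}Y]. \tag{10}$$

On $\mathcal G\cap\{F<0\}$, fewer than $\nu$ terms of $X$ are nonzero. Each contributes at most $\beta$ to the trace, and $|X^Tz|\le C\nu\beta$. Hence $|\operatorname{div}Y|\le C\nu\beta$ there.

If also $F\ge-t$, the maximal index $i$ has $\psi=1$, and $\nabla F=\operatorname{sign}(u_i)c_i$ almost everywhere. Therefore
$$\nabla F^TY\ge1-\nu\kappa-C\nu^{3/2}\beta/n\ge\tfrac12,$$
because $\nu\le\sqrt n$ and $\beta\le n^{1/12}$.

Outside $\mathcal G$, both integrands in (10) are bounded in absolute value by $2q^2$. We conclude that
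$$P(-t\le F<0)\le Ct\nu\beta\,P(F<0)+Cq^2e^{-c\nu}.$$
This proves the claim when the constants in (9) are small enough. □

**Theorem 4.3.** *Let Assumption 2 hold with $\kappa\le n^{-1/3}$, and let the function (6) have a unique minimizer $x^*$. Let $x_0$ be uniform on a sphere of any radius $\Delta>0$ centered at $x^*$. For every instance of Algorithm DS, with probability at least $9/10$,*
$$\|x_k-x^*\|\ge0.99\,\Delta\qquad\text{for all }k\le\exp\big(c\,n^{1/3}(\ln q)^{-2/3}\big).$$

**Proof.** By (2), with probability at least $0.99$,
$$h=f(x_0)-f^*\le\max_i|c_i^T(x_0-x^*)|\le C\beta\Delta/\sqrt n .$$
Fix such an $x_0$ and put $e=(x_0-x^*)/\Delta$. Take $\nu=\lfloor c_1(n/\beta^4)^{1/3}\rfloor$ with $c_1$ small. This satisfies (7) for large $n$. Let $\theta,\eta$ be given by (9), and put $R=h/\theta$.

Every successful point at distance $R$ is shallow. So (a) bounds the success probability at that distance by $2\eta$, and by convexity (b) holds with $2\eta$.

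Let $N=\lfloor e^{c_2\nu}\rfloor$ with $c_2$ small. By (b), (2) and a union bound, with probability at least $0.99$ the first $N$ iterations have $\|s_k\|\le R$ and use only directions with $|e^Td^j|\le\sqrt{\nu/n}$. By (4) and Markov's inequality, with probability at least $0.99$ we also have $\sum_{k<N}\min\{\|s_k\|,R\}\le Ch/\theta$. On both events, for all $k\le N$,
$$|e^T(x_k-x_0)|\le C\sqrt{\frac\nu n}\,\frac h\theta\le C\,\frac{\nu^{3/2}\beta^2}{\sqrt n}\,\Delta\le Cc_1^{3/2}\Delta\le0.01\,\Delta .$$
Since $\|x_k-x^*\|\ge e^T(x_k-x^*)$, the result follows. □

For $f(x)=\|x\|_\infty$ we can raise the exponent from $1/3$ to the optimal value $1/2$. The reason is that at each iteration most coordinates have no influence on the selection, and so they move symmetrically.

**Proposition 4.4.** *Let $f(x)=\|x\|_\infty$, let (7) hold with $q=n$ and $\kappa=0$, and put $R=2\sqrt n\,f(x_0)$. Then*
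$$\|E_ks_k\|_1\le C\,\frac{\nu\beta}{\sqrt n}\,E_k\|s_k\|+Re^{-c\nu}.$$

**Proof.** Write $x=x_k$ and $s=s_k=td^j$, where $t=0$ if the method does not move. Monotonicity gives $|t|\le R$. Call coordinate $i$ *exposed* if
$$t\ne0\quad\text{and}\quad|x_i|+|s_i|\ge f(x+s).$$
If $i$ is not exposed, reversing the sign of $s_i$ leaves $f(x+s)$ unchanged.

Fix $i$ and reverse the $i$th coordinate of all the directions. This preserves their joint law. Let $s'=t'd'^{\,j'}$ be the step selected in the reflected sample. We claim that:

1. if $i$ is exposed in neither sample, then $s_i'=-s_i$;
2. if $i$ is exposed only in the original sample, then $|t'|\le|t|$.

Consider a poll or an expansion. A selected trial at which $i$ is not exposed has the same value in both samples, so it is successful in both. In case 1, the two samples therefore select the same trial, or both select none. In case 2, all trials of a poll have the same length, and an expansion selects the longest successful trial.

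Consider an exact line search, whose minimizer is almost surely unique. Near a nonzero minimizer at which $i$ is not exposed, the restrictions of $f$ to the two lines coincide. By convexity they have the same minimizer. This proves both claims.

Put $W_i=|t|\max_j|d_i^j|\,\mathbf 1\{i\text{ is exposed}\}$, and define $W_i'$ likewise for the reflected sample. The claims, and the symmetric form of claim 2, give $|s_i+s_i'|\le2(W_i+W_i')$. Hence
$$\|E_ks\|_1\le2E_k\sum_iW_i . \tag{11}$$

We next count the exposed coordinates. Fix one direction $d$ and condition on the magnitudes $|d_i|$. The signs of the $d_i$ are then independent and uniform. As $t$ varies, the numbers $L_i(t)=|x_i|+|t||d_i|$ pass through at most $n^2$ orderings. Almost surely no three of them coincide at any $t\ne0$.

Suppose that at least $\nu$ indices have $L_i(t)\ge f(x+td)$. They include the first $\nu$ indices of one of these orderings. Any of them with $td_ix_i\ge0$ has $L_i(t)=f(x+td)$, so there are at most two such indices. For a given ordering and a given sign of $t$, this has probability at most $\nu^22^{-\nu}$. A union bound over orderings, signs and directions shows that fewer than $\nu$ coordinates are exposed, except with probability $e^{-c\nu}$.

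Finally, apply (2) to the at most $(2n^2)^\nu$ signed choices of $\nu$ entries $d_i^j$. Except with probability $e^{-c\nu}$,
$$\sum_{i\in T}\max_j|d_i^j|\le C\nu\beta/\sqrt n\qquad\text{whenever }|T|\le\nu .$$
Outside the two exceptional events, $\sum_iW_i\le C\nu\beta\|s\|/\sqrt n$. On them, $\sum_iW_i\le nR$. The result follows from (11). □

The next theorem applies to every starting point. It says that the maximum cannot be pushed much below the initial average of any large group of coordinates.

**Theorem 4.5.** *Let $f(x)=\|x\|_\infty$ on $R^n$. For every instance of Algorithm DS, every $x_0$, every nonempty $S\subseteq\{1,\dots,n\}$ and every $N\ge1$,*
$$E\Big(\frac1{|S|}\sum_{i\in S}|x_{0,i}|-f(x_N)\Big)_+\le C\,f(x_0)\,\ln(nN)\sqrt{\frac{\ln n}{|S|}} . \tag{12}$$

**Proof.** Let $h=f(x_0)>0$, $R=2\sqrt n\,h$ and $\nu=\lceil C_2\ln(nN)\rceil$, with $C_2$ large. The left side of (12) is at most $h$. We may therefore assume that $n$ is large and that $\nu\beta\le\sqrt{|S|}$, so that (7) holds.

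The initial level set has diameter $R$, so condition (b) holds. Propositions 3.1 and 4.2 give
$$E\sum_{k<N}\|s_k\|\le C\nu\beta\sqrt n\,h . \tag{13}$$
Here and below, the choice of $C_2$ absorbs the terms that contain $Ne^{-c\nu}$.

Let $e_k$ have entries $\operatorname{sign}(x_{k,i})$ for $i\in S$, and zero elsewhere. By convexity of the absolute value,
$$|S|\,f(x_N)\ge\sum_{i\in S}|x_{N,i}|\ge\sum_{i\in S}|x_{0,i}|+\sum_{k<N}e_k^Ts_k . \tag{14}$$
Proposition 4.4 and (13) yield
$$E\sum_{k<N}|E_ke_k^Ts_k|\le C\nu^2\beta^2h .$$
By (2), except with conditional probability $e^{-c\nu}$, we have $(e_k^Ts_k)^2\le R\|s_k\|\,|S|\nu/n$. Thus (13) also yields
$$E\sum_{k<N}(e_k^Ts_k)^2\le C\nu^2\beta\,|S|\,h^2 .$$
Splitting the last sum in (14) into its conditional means and a martingale, we obtain
$$E\Big|\sum_{k<N}e_k^Ts_k\Big|\le Ch\big(\nu^2\beta^2+\nu\beta\sqrt{|S|}\big)\le Ch\nu\beta\sqrt{|S|}.$$
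Dividing (14) by $|S|$ gives (12). □

To show that the exponent is sharp, we use the following procedure. Fix an integer $K\ge64$ and put
$$\tau=1/K,\qquad\sigma=K^{-1/2},\qquad\ell_j=(1-\tau)^j .$$
Let $w_0$ be uniform on $[-1,1]^n$. At stage $j=0,\dots,K-1$, draw points $w_j+\sigma\ell_jZ$, with $Z$ standard Gaussian, until one has maximum norm below $\ell_{j+1}$. Call that point $w_{j+1}$. At the end, $\|w_K\|_\infty<1/2$.

**Proposition 4.6.** *The expected number of draws is at most $K\exp(Cn/\sqrt K)$. Moreover, with probability at least $1-Ke^{-n/(16K)}$, we have $\|w_j\|_\infty\ge\ell_{j+1}$ for all $j<K$.*

**Proof.** Each acceptance region is a product of intervals. Hence the coordinates of $w_j/\ell_j$ are independent copies of a homogeneous Markov chain $(t_j)$ on $[-1,1]$. From $t$, this chain draws $Y=t+\sigma Z_1$ conditioned on $|Y|<1-\tau$, and moves to $Y/(1-\tau)$. Let $p(t)\ge1/4$ be the probability of the conditioning event, and put $\bar p=1-p$.

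Let $\pi_j$ be the density of $t_j$, and let $\varphi_\sigma$ be the density of $\sigma Z_1$. Then
$$\pi_{j+1}(t')=(1-\tau)\int_{-1}^1\frac{\pi_j(t)}{p(t)}\,\varphi_\sigma\big((1-\tau)t'-t\big)\,dt .$$
We compare $\pi_j$ with $p$, as in the analysis of the speedy walk [12]. Since $P(|(1-\tau)t'+\sigma Z_1|\le1)\ge p(t')$, induction gives $\pi_j\ge(1-\tau)^jp/2$. Consequently
$$\pi_j\ge\frac1{32}=\frac{\pi_0}{16}\qquad\text{on }[-1,1],\quad j\le K. \tag{15}$$
In particular $P(|t_j|\ge1-\tau)\ge\tau/16$, which proves the second assertion.

For the first assertion we bound $E\bar p(t_j)$. Take $t\ge0$, by symmetry. An upward rejection is the event $Z_1\ge(1-\tau-t)/\sigma$. This threshold is at least $-1$, so the conditional mean of $Y-t$ is at least $\sigma/4$. A downward rejection is no more likely, and it has $|Y|-t\ge-\tau$. Therefore
$$E\big[\,|Y|-t\mid\text{rejection}\,\big]\ge\sigma/8-\tau/2\ge\sigma/16 .$$
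A rejected point has $|Y|\ge1/2$, so Jensen's inequality gives $E[Y^2-t^2\mid\text{rejection}]\ge\sigma/32$. The unconditional mean of $Y^2-t^2$ is $\sigma^2=\tau$, and the rescaling adds at most $2\tau$ to the square. Hence
$$E[t_{j+1}^2-t_j^2\mid t_j]\le6\tau-\sigma\bar p(t_j)/32 .$$

Extend the chain beyond time $K$ and sum this inequality over $K$ consecutive steps. For every $i$ we get
$$\frac1K\sum_{j<K}E\bar p(t_{i+j})\le224\,\sigma .$$
By (15) and homogeneity, $\pi_{i+j}\ge\pi_i/16$ for $j\le K$. So $E\bar p(t_i)\le C\sigma$. By independence, the expected number of draws at stage $i$ is
$$\big(E[1/p(t_i)]\big)^n\le\big(1+4E\bar p(t_i)\big)^n\le e^{Cn\sigma}.\qquad\square$$

We can now state the main result.

**Theorem 4.7.** *Let $f(x)=\|x\|_\infty$ on $R^n$, with $n$ sufficiently large, and let $x_0$ be uniform on $[-1,1]^n$.*

*(i) For every instance of Algorithm DS, with probability at least $9/10$,*
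$$f(x_k)>0.99\qquad\text{for all }k\le\exp\big(c\sqrt{n/\ln n}\big).$$

*(ii) Some instance reaches $f(x_k)<1/2$ within $\exp(C\sqrt{n\ln n})$ evaluations, with probability at least $9/10$.*

**Proof.** With probability tending to one, the set $S=\{i:|x_{0,i}|\ge0.995\}$ has at least $n/400$ elements. Conditionally on such an $x_0$, inequality (12) and Markov's inequality give
$$P(f(x_N)\le0.99)\le C\ln(nN)\sqrt{(\ln n)/n}.$$
Since $f(x_k)$ is nonincreasing, this proves (i).

For (ii), take $K=\lfloor n/(64\ln n)\rfloor$. Run the procedure above with the level $\min\{\ell_{j+1},f(w_j)\}$ at stage $j$. This is an instance of Algorithm DS that uses polls with $m=1$. By Proposition 4.6, it agrees with the original procedure with probability at least $1-n^{-3}$. Markov's inequality, applied to the number of draws, completes the proof. □

Proposition 4.6 also identifies the source of the difficulty. With $K=n^2$, the original procedure needs only $O(n^2)$ draws in expectation. It is then outside our class, because it may accept a point that is worse than the current one.

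## 5. Nondegenerate linearly constrained problems

We now fix the problem and let the distance to its solution tend to zero. Constants may depend on the problem, and convexity is not assumed.

**Assumption 3.** *Problem (1) has a unique minimizer $x^*$, and $f(x)-f^*\ge c\|x-x^*\|^2$ near $x^*$. Let $g_0,\dots,g_r$ be the gradients at $x^*$ of the active components and the active constraints. They span a space $V$ of dimension $r$, with $1\le r<n$. There are positive weights $\omega_i$ with $\sum_i\omega_i=1$ and $\sum_i\omega_ig_i=0$.*

These are the usual conditions of linear independence, strict complementarity and second order growth, at a solution with at least two and at most $n$ active components and constraints.

For $\zeta\in R^{r+1}$, put
$$\Sigma(\zeta)=\{v\in V: g_i^Tv\le\zeta_i,\ i=0,\dots,r\},\qquad\gamma(\zeta)=\sum_i\omega_i\zeta_i .$$
Let $\mathbf 1$ be the vector of ones. Then $\Sigma(\mathbf 1)$ is an $r$-dimensional simplex. The equations $g_i^Tv=\zeta_i-\gamma(\zeta)$ are solvable, so $\Sigma(\zeta)$ is a translate of $\gamma(\zeta)\Sigma(\mathbf 1)$ whenever $\gamma(\zeta)\ge0$.

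We write $\mathcal L_h=\{x:f(x)\le f^*+h\}$. For small $h$, this set lies within distance $\rho=C\sqrt h$ of $x^*$.

**Proposition 5.1.** *Let Assumptions 1 and 3 hold, and let $C\sqrt h\le\theta\le c$. Then conditions (a) and (b) of Proposition 3.1 hold on $\mathcal L_h$, with $R=2\rho$ and $\eta=C\theta^r$.*

**Proof.** Condition (b) is immediate. Let $x\in\mathcal L_h$ and $\alpha\le2\rho$. The trial points lie within $3\rho$ of $x^*$, where only the active components and constraints matter. For an active component with gradient $g_i$ at $x^*$, the increment along $\alpha d$ differs from $\alpha g_i^Td$ by at most $C\rho\alpha\le\theta\alpha$.

Define $\zeta\ge0$ as follows. For a component, $\alpha\zeta_i$ is the amount by which it lies below $f(x)$ at $x$. For a constraint, $\alpha\zeta_i$ is its slack at $x$. Put $\gamma=\gamma(\zeta)$, and let $v$ be the projection of $d$ onto $V$.

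We may assume $\ell\ge f(x)-\theta\alpha$, since otherwise no point is shallow. Every successful point has $v\in\Sigma^+=\Sigma(\zeta+\theta\mathbf 1)$. Every point with $v\in\Sigma^-=\Sigma(\zeta-3\theta\mathbf 1)$ is successful and not shallow. So shallow points have $v\in\Sigma^+\setminus\Sigma^-$.

Since $0\in\Sigma^+$, there is $\gamma_0>0$ such that $\Sigma^+$ lies in the ball of radius $1/2$ whenever $\gamma,\theta\le\gamma_0$. On that ball the density of $v$ is bounded above and below by positive constants, because $r<n$. Choose a large constant $K$, and let $\theta$ be so small that $K\theta\le\gamma_0$. There are three cases.

- If $\gamma\le K\theta$, then $P(v\in\Sigma^+)\le C(K\theta)^r$. We take this as $\eta$.
- If $K\theta<\gamma\le\gamma_0$, then
$$\frac{P(v\in\Sigma^+\setminus\Sigma^-)}{P(v\in\Sigma^-)}\le C\,\frac{(\gamma+\theta)^r-(\gamma-3\theta)^r}{(\gamma-3\theta)^r}\le\frac CK\le\frac1{16}.$$
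- If $\gamma>\gamma_0$, then $\Sigma^-$ contains $\Sigma((\gamma_0/\gamma)\zeta-3\theta\mathbf 1)$, so it has probability at least $c$. Each $g_i$ is nonzero and $n\ge3$, so $g_i^Td$ has a bounded density. Hence $\Sigma^+\setminus\Sigma^-$ has probability at most $C\theta$, and the ratio is again at most $1/16$ for small $\theta$. □

**Theorem 5.2.** *Let Assumptions 1 and 3 hold, and fix $M>0$. Suppose that $\Delta=\|x_0-x^*\|>0$ is sufficiently small and that*
$$f(x_0)-f^*\le M\Delta^2 . \tag{16}$$
*Then the following hold, with constants depending on the problem and on $M$.*

*(i) For every instance of Algorithm DS, with probability at least $9/10$, we have $\|x_k-x^*\|>\Delta/2$ for all $k\le c\Delta^{-r}$.*

*(ii) Some instance comes within $\Delta/2$ of $x^*$ after at most $C\Delta^{-r}$ evaluations in expectation.*

*Moreover, for all small $h$, the points violating (16) occupy at most a fraction $C_0M^{-(n-r)/2}$ of the volume of $\mathcal L_h$, where $C_0$ depends only on the problem.*

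**Proof.** For (i), apply Propositions 5.1 and 3.1 with $h=f(x_0)-f^*$ and $\theta=M'\Delta$, where $M'$ is large. No step is longer than $R$, so
$$E\sum_{k<N}\|s_k\|\le C\frac M{M'}\,\Delta+C'N\Delta^{r+1},$$
where $C'$ depends on $M$ and $M'$. For $M'$ large and $N\le c\Delta^{-r}$, the right side is at most $\Delta/20$. Markov's inequality gives (i).

Next we estimate the volume of $\mathcal L_h$. Write $x=x^*+u+v$ with $u\perp V$ and $v\in V$. Let $\zeta_i=h/2$ for components and $\zeta_i=0$ for constraints. By Taylor's formula, $\mathcal L_h$ contains all points with $\|u\|\le c\sqrt h$ and $v\in\Sigma(\zeta)$. Thus
$$\operatorname{vol}\mathcal L_h\ge c\,h^{(n+r)/2}. \tag{17}$$
Conversely, every point of $\mathcal L_h$ has $g_i^Tv\le Ch$ for all $i$, and hence $\|v\|\le Ch$. If it violates (16), it also has $\|u\|^2<h/M$. Together with (17), this proves the last assertion.

For (ii), choose $h'=c\Delta^2$ so small that $\mathcal L_{h'}$ lies within $\Delta/2$ of $x^*$. Draw each trial point uniformly from the ball of radius $C\Delta$ about the current iterate, and accept any decrease. For $C$ large, this ball always contains $\mathcal L_{h'}$. By (17), each trial hits $\mathcal L_{h'}$ with probability at least $c\Delta^r$. After a hit, the iterate belongs to $\mathcal L_{h'}$. □

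## 6. Comparison with smoothing

We finally apply the simplest instance of Algorithm DS to the smoothing function used in [14],
$$f(x,\mu)=\mu\ln\sum_{i=1}^q\exp\big(f_i(x)/\mu\big),\qquad f(x)\le f(x,\mu)\le f(x)+\mu\ln q .$$
One evaluation now returns all the components at one point. The following estimate is a standard argument for smooth direct search (compare [3, 7]), which we include to make the comparison explicit.

**Proposition 6.1.** *Let Assumption 1 hold with $\mathcal F=R^n$, $q\ge2$ and convex $f_i$. Let $x^*$ be a minimizer, and let $0<\varepsilon\le h=f(x_0)-f^*$. Suppose that $\mathcal L_{h+\varepsilon}$ lies within distance $R$ of $x^*$, and that $\|\nabla f_i\|\le G$ and $\|\nabla^2f_i\|\le L$ within distance $2R$ of $x^*$. Put*
$$\mu=\frac\varepsilon{2\ln q},\qquad\Lambda=L+\frac{G^2}\mu,\qquad\alpha=\frac\varepsilon{2\Lambda R\sqrt{2n}}.$$
*Apply to $f(\cdot,\mu)$ polls of the two points $x_k\pm\alpha d^1$, accepting any decrease. Then $Ef(x_N)-f^*\le\varepsilon$ whenever*
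$$N\ge\frac{4n\Lambda R^2}\varepsilon\,\ln\frac{8h}\varepsilon .$$

**Proof.** The iterates stay in $\mathcal L_{h+\varepsilon}$, and $\alpha\le R$ because $\varepsilon\le GR$. Within distance $2R$ of $x^*$, the Hessian of $f(\cdot,\mu)$ has norm at most $\Lambda$.

Put $\delta_k=f(x_k,\mu)-f(x^*,\mu)$. Convexity gives $\|\nabla_xf(x_k,\mu)\|\ge\delta_k/R$. Since $E|g^Td^1|\ge\|g\|/\sqrt{2n}$ for every $g$,
$$E\delta_{k+1}\le\Big(1-\frac\alpha{R\sqrt{2n}}\Big)E\delta_k+\frac{\Lambda\alpha^2}2 .$$
As $\delta_0\le2h$, we obtain $E\delta_N\le\varepsilon/2$. Finally, $f(x_N)-f^*\le\delta_N+\varepsilon/2$. □

For the problem of Theorem 4.7, take $G=1$, $L=0$, $R=2\sqrt n$ and $\varepsilon=1/40$. For an unconstrained problem with convex components in the setting of Theorem 5.2, take $R=C\Delta$ and $\varepsilon=c\Delta^2$. Markov's inequality then gives the last column of Table 1.

| Task | Best instance of Algorithm DS applied to $f$ | Two-point poll applied to $f(\cdot,\mu)$ |
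|---|---|---|
| Bring the maximum norm below $1/2$ from a uniform point of $[-1,1]^n$ | $\exp(n^{1/2+o(1)})$ | $O(n^2\ln n)$ |
| Halve a small distance $\Delta$, under Assumption 3 and (16), with convex components and no constraints | $\Theta(\Delta^{-r})$ | $O(\Delta^{-2})$ |

Table 1: Evaluations needed to succeed with probability $9/10$.

Within this class of methods, smoothing gives a superpolynomial gain on the maximum norm. It also improves the local exponent on every problem in the second row with at least four active components.
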